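# A Reduced Dual Method for Entropic Matching Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual solver of Houry, Genans, Feydy and Vialard finds a $\delta$-critical plan of a regularized quadratic matching problem with $\widetilde O(\delta^{-2})$ calls to an optimal transport solver. We lower this exponent for entropic problems with hard or KL-penalized marginals, including balanced, semi-balanced, unbalanced and fused Gromov–Wasserstein. Let $\varepsilon$ be the entropic parameter. For every integer $p\ge2$, a deterministic method needs $\widetilde O(\delta^{-1-1/p})$ calls, with a prefactor polynomial in $1/\varepsilon$ unless both marginals are hard. At fixed $\varepsilon$, a randomized method needs only $(\log(1/\delta))^{O(1/\varepsilon)}$ calls and approximates the global minimum. Neither count depends on the number of points or on the rank of the kernel. Under the Exponential Time Hypothesis, no global solver has an exponent $o(1/\varepsilon)$. Both methods rest on a local reduction of the dual to an analytic function of $O(1/\varepsilon)$ variables.

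## 1 Introduction

Aligning two datasets that do not share an ambient space often amounts to minimizing a quadratic function of a transport plan. Gromov–Wasserstein (GW) is the standard example of such a quadratic matching (QM) problem. With an entropic penalty, its linearizations are optimal transport (OT) problems that can be solved quickly. A QM solver is therefore judged by the number of OT problems it generates.

Dual methods with non-asymptotic guarantees were developed for Euclidean costs by Rioux et al. (2024), for costs of negative type by Houry et al. (2026a), and for arbitrary finite spaces by Rioux et al. (2026) and Marks et al. (2026). The most general result is that of Houry et al. (2026b, Theorems 5 and 6). When the inner dual is $L$-smooth, their solver reaches a $\delta$-critical plan in $\widetilde O(L\delta^{-2})$ OT solves, or $\widetilde O(\sqrt L\delta^{-2})$ with acceleration. For unbalanced GW, they show that $L=O(1/\varepsilon)$ provided the iterates stay bounded. Outside the convex regime, these analyses all give the rate $\delta^{-2}$ and guarantee only criticality.

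Going further requires structure, since $\sqrt L\delta^{-2}$ is the optimal first-order rate for general nonconvex–strongly-concave problems (Zhang et al., 2021). For smooth minimization, one can reach $\delta^{-5/3}$ with gradients (Carmon et al., 2017), $\delta^{-3/2}$ with Hessians (Nesterov and Polyak, 2006), $\delta^{-4/3}$ at the price of a dimension factor (Hinder, 2018), and $\delta^{-1-1/p}$ with derivative tensors of order $p$ (Birgin et al., 2017). Deterministic dimension-free gradient methods cannot beat $\delta^{-8/5}$ at any order of smoothness (Carmon et al., 2021). Global GW solvers exist in low dimension (Ryner et al., 2023; Soubrier et al., 2026). For the related mean-field free energy, the general approximation schemes of Jain et al. (2018) are exponential in the inverse accuracy.

**Contribution.** We improve the convergence theorem of Houry et al. (2026b) for entropic regularizers with hard or KL-penalized marginals. For unbalanced GW, their main application, the bounds compare as follows.

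| Method | OT solves | Output |
|---|---|---|
| Houry et al. (2026b) | $\widetilde O(\varepsilon^{-1}\delta^{-2})$ | $\delta$-critical |
| Same, accelerated | $\widetilde O(\varepsilon^{-1/2}\delta^{-2})$ | $\delta$-critical |
| Theorem 2, any $p\ge2$ | $\varepsilon^{-O(p)}\delta^{-1-1/p}\log^2(1/\delta)$ | $\delta$-critical |
| Theorem 3, randomized | $(\varepsilon^{-1}\log(1/\delta))^{O(1/\varepsilon)}$ | within $\delta^2/4$ of the global minimum |

Our bounds allow inexact OT solves and need no assumption on the iterates. We also bound the work done outside the OT solver, and prove a lower bound on the last exponent (Theorem 4).

The main tool is a Lyapunov–Schmidt reduction whose dimension and radius depend only on the regularization (Theorem 1). The closest idea we know is due to Koehler et al. (2022), who sample Ising models by treating a few large eigendirections separately. Here those directions depend on the current plan, and the entropy bounds their number.

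**Notations.** The inputs $\alpha\in\mathbb R^N$ and $\beta\in\mathbb R^M$ are positive probability vectors. Plans are matrices $\pi\in\mathbb R_+^{N\times M}$ with marginals $\pi_1,\pi_2$, and $\mathrm{KL}(\mu\Vert\nu)=\sum_l[\mu_l\log(\mu_l/\nu_l)-\mu_l+\nu_l]$. The features $a_{ij}\in\mathcal H_A$ and $b_{ij}\in\mathcal H_B$ lie in Euclidean spaces of total dimension $d$. We write $A[\pi]=\sum\pi_{ij}a_{ij}$ and $(A^\top\Xi)_{ij}=\langle\Xi,a_{ij}\rangle$, and likewise for $B$. On complexified spaces, $\langle\cdot,\cdot\rangle$ is bilinear and $\|\cdot\|$ is the Hermitian norm.

Constants, including those in $O(\cdot)$, depend only on the penalties $\rho_1,\rho_2$ below. We count real arithmetic operations. An eigendecomposition or a trust-region subproblem in dimension $k$ costs $k^{O(1)}$, and an elementary function or a Poisson variate costs one.

## 2 Entropic Matching as a Low-Dimensional Analytic Problem

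We consider the problem
$$\mathcal R\mathrm{QM}=\min_{\pi\ge0}\mathcal E_{\mathcal R}(\pi),\qquad \mathcal E_{\mathcal R}(\pi)=\tfrac12\|A[\pi]\|^2-\tfrac12\|B[\pi]\|^2+\mathcal R(\pi),\tag{1}$$
$$\mathcal R(\pi)=\langle c^0,\pi\rangle+\rho_1\mathrm{KL}(\pi_1\Vert\alpha)+\rho_2\mathrm{KL}(\pi_2\Vert\beta)+\varepsilon\,\mathrm{KL}(\pi\Vert\alpha\otimes\beta).\tag{2}$$
Here $\rho_1,\rho_2\in[0,\infty]$ are not both zero, and an infinite value denotes a hard constraint. Every quadratic energy on finite spaces has the form (1). The linear term covers fused GW. It also covers unbalanced inputs of other total masses, because normalizing them changes $\mathcal R$ by an affine function of $\|\pi\|_1$.

Like Houry et al. (2026b), we assume $\mathcal R\mathrm{QM}>-\infty$, which always holds for GW. After rescaling the objective, we also assume
$$\|a_{ij}\|\le1,\qquad\|b_{ij}\|\le1,\qquad|c^0_{ij}|\le1,\qquad0<\varepsilon\le\tfrac12.$$
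Our bounds involve the conditioning parameter
$$\chi=1/\varepsilon\quad\text{if }\min(\rho_1,\rho_2)<\infty,\qquad\qquad\chi=e^{1/\varepsilon}\quad\text{if }\rho_1=\rho_2=\infty.$$

The oracle and the target are those of Houry et al. (2026b). Let $\pi(c)$ minimize $\langle c,\pi\rangle+\mathcal R(\pi)$. An *$\mathcal R$OT solve of accuracy $\zeta$* returns a plan whose value in this problem is within $\zeta$ of the minimum. A plan $\widehat\pi$ is *$\delta$-critical* if
$$\mathcal E_{\mathcal R}(\widehat\pi)\le\mathcal E_{\mathcal R}(\pi)+\tfrac12\|B[\pi-\widehat\pi]\|^2+\delta\|B[\pi-\widehat\pi]\|+\delta^2/4\qquad\text{for all }\pi\ge0.\tag{3}$$
We also use their dual objective
$$\Lambda(\Gamma)=\tfrac12\|\Gamma\|^2+\min_{\pi\ge0}Q_\Gamma(\pi),\qquad Q_\Gamma(\pi)=\tfrac12\|A[\pi]\|^2-\langle\Gamma,B[\pi]\rangle+\mathcal R(\pi).\tag{4}$$
If $\pi_\Gamma$ denotes the minimizer of $Q_\Gamma$, then $\nabla\Lambda(\Gamma)=\Gamma-B[\pi_\Gamma]$. Completing the square gives
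$$\widehat\Lambda(\Gamma,\pi):=\tfrac12\|\Gamma\|^2+Q_\Gamma(\pi)=\mathcal E_{\mathcal R}(\pi)+\tfrac12\|\Gamma-B[\pi]\|^2,\tag{5}$$
so $\min\Lambda=\mathcal R\mathrm{QM}$. Appendix A.1 shows that $\{\Lambda\le\Lambda(0)\}$ lies in a centered ball of constant radius $R_0\ge1$.

**Analyticity of the plan.** The implicit function theorem is a classical route to the regularity of entropic OT (Carlier and Laborde, 2020; Carlier et al., 2023). We need a complex version whose radius does not depend on $N$ or $M$.

**Proposition 1.** *For each constant $C_0$, there is $r\in[\chi^{-O(1)},1]$ with the following property. For every real cost with $\|c\|_\infty\le C_0$, the map $z\mapsto\pi(c+z)$ extends holomorphically to $\{\|z\|_\infty<r\}$, where $|\pi(c+z)_{ij}|\le2\pi(c)_{ij}$. Its derivative at $0$ is $-H$, with $H$ symmetric and $0\preceq H\preceq\varepsilon^{-1}\operatorname{diag}\pi(c)$.*

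**Few non-convex directions.** We will see that $\nabla^2\Lambda\succeq I-BHB^\top$. By Proposition 1, the trace of $BHB^\top$ is $O(1/\varepsilon)$. Hence $\Lambda$ is locally strongly convex outside a subspace of dimension $O(1/\varepsilon)$, and the convex directions can be eliminated.

**Theorem 1 (Reduced dual).** *There are $k=O(1/\varepsilon)$ and radii $\chi^{-O(1)}\le s_2\le s_1\le\frac12$ such that the following holds. Let $\|\Gamma_0\|\le R_0$ and $\|\nabla\Lambda(\Gamma_0)\|\le s_2$. There is a subspace $V\subset\mathcal H_B$ of dimension at most $k$ such that*
$$\sum_{ij}(\pi_{\Gamma_0})_{ij}\langle w,b_{ij}\rangle^2\le\frac\varepsilon4\|w\|^2\qquad\text{for all }w\in V^\perp.\tag{6}$$
*For any such $V$ and any $v\in V$ with $\|v\|<s_2$, the minimum*
$$G(v)=\min\{\Lambda(\Gamma_0+v+w):\ w\in V^\perp,\ \|w\|\le s_1\}\tag{7}$$
*is attained at a unique point $\Gamma(v)=\Gamma_0+v+w(v)$, and $\nabla G(v)=\nabla\Lambda(\Gamma(v))$. Moreover, $G$ extends holomorphically to the complex ball of radius $s_2$, where it is bounded by a constant $C_1\ge1$.*

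Our solvers access this structure through three routines.

**Proposition 2.** *Let $0<\eta\le1$.*

1. *For $\|\Gamma\|\le R_0+1$, a routine $\mathsf{Inner}(\Gamma,\eta)$ returns $\widehat\pi$ with $Q_\Gamma(\widehat\pi)\le\min Q_\Gamma+\eta$ and $\|\widehat\pi-\pi_\Gamma\|_1\le\eta$. It uses $O(\varepsilon^{-1}\log\frac1{\varepsilon\eta})$ solves of accuracy $\Theta(\varepsilon^4\eta^2)$.*
2. *In the setting of Theorem 1, a routine $\mathsf{Lift}(v,\eta)$ uses $O(\varepsilon^{-1}\log^2\frac1{\varepsilon\eta})$ solves and returns $(\Gamma,\widehat\pi)$ with $\|\Gamma-\Gamma_0\|\le1$ and*
$$\|\nabla\Lambda(\Gamma)-\nabla G(v)\|\le\eta,\qquad G(v)\le\Lambda(\Gamma)\le\widehat\Lambda(\Gamma,\widehat\pi)\le G(v)+\eta.$$
3. *Let $s=s_2/(66C_1\sqrt k)$, $0<h\le s$ and $D\ge1$. In the same setting, a routine $\mathsf{Model}(\Gamma_0,D,h)$ returns $V$ and a real polynomial $P$ on $V$ of degree at most $D$ such that*
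$$|G-P|\le(h/s)^{D+1}\quad\text{on the complex ball of radius }h.$$
*It calls $\mathsf{Inner}(\Gamma_0,\varepsilon/8)$ once, and calls $\mathsf{Lift}$ at most $\binom{k+D}{D}$ times with tolerance $2C_1(h/s_2)^{D+1}$.*

## 3 Numerical Optimization of the Reduced Dual

Our first solver keeps the update $\Gamma\leftarrow B[\widehat\pi]$ of Houry et al. (2026b) while the gradient is large. When the gradient has size $\delta$, that update only guarantees a decrease of order $\delta^2$. We then descend on a polynomial model instead, which gains order $\delta h$ on a ball of radius $h\approx\delta^{1/p}$. This use of high-order models follows Birgin et al. (2017), and the descent uses fixed-radius trust-region steps (Luenberger and Ye, 2021). Theorem 1 makes the models computable from a dimension-free number of OT solves.

Given $p\ge2$, we set
$$h=s(\delta s/512)^{1/p},\qquad\eta=\delta^2h^2/512,\qquad\ell=\min\big\{h/8,\ \sqrt{\delta/(8M_3)}\big\},$$
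where $M_3=\chi^{O(1)}$ is the third-derivative bound of Appendix B.1.

> **Algorithm 1 (local solver).** Start from $\Gamma=0$ and repeat:
>
> 1. Set $\widehat\pi\leftarrow\mathsf{Inner}(\Gamma,\eta)$ and $g\leftarrow\Gamma-B[\widehat\pi]$. If $\|g\|\le\delta$, return $\widehat\pi$.
> 2. If $\|g\|>s/2$, set $\Gamma\leftarrow B[\widehat\pi]$ and go to step 1.
> 3. Set $(V,P)\leftarrow\mathsf{Model}(\Gamma,p,h)$ and $v\leftarrow0$.
> 4. Set $v\leftarrow v+u$, where $u$ minimizes $\langle\nabla P(v),u\rangle+\frac12\langle u,\nabla^2P(v)u\rangle$ over $\|u\|\le\ell$. Repeat this step until $\|\nabla P(v)\|\le\delta/4$ or $\|v\|\ge h/4$.
> 5. Replace $\Gamma$ by the point returned by $\mathsf{Lift}(v,\eta)$.

**Theorem 2 (Convergence of Algorithm 1).** *Let $0<\delta\le\frac14$ and let $p\ge2$ be an integer. Algorithm 1 returns a $\delta$-critical plan after at most*
$$\mathcal N=\chi^{O(1)}\,\varepsilon^{-O(p)}\,\delta^{-1-1/p}\log^2(1/\delta)$$
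*$\mathcal R$OT solves. Its other operations number $O(NMd\,\mathcal N)+\chi^{O(1)}\varepsilon^{-O(p)}\delta^{-3/2}$.*

Choosing $p=\max\{2,\lceil\sqrt{\log(1/\delta)/\log(1/\varepsilon)}\rceil\}$ gives
$$\mathcal N=\chi^{O(1)}\,\delta^{-1}\exp\Big(O\big(\sqrt{\log(1/\varepsilon)\log(1/\delta)}\big)\Big).$$

**Practical example: entropic unbalanced GW.** Let $\rho_1=\rho_2<\infty$. On a bounded cost, Sinkhorn's algorithm reaches accuracy $\zeta$ in $O(\varepsilon^{-1}\log\frac1{\varepsilon\zeta})$ iterations (Houry et al., 2026b, Appendix F). For fixed $p$, Algorithm 1 therefore uses $\mathrm{poly}(1/\varepsilon)\,\widetilde O(\delta^{-1-1/p})$ Sinkhorn iterations in total. Their accelerated end-to-end bound is $\widetilde O(\varepsilon^{-3/2}\delta^{-2})$. Our power of $1/\varepsilon$ is larger, so the gain appears once $\delta$ is below a fixed power of $\varepsilon$. Interleaving the two solvers achieves the smaller bound up to a factor of two.

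## 4 Global Optimization at High Precision

A model of degree $O(\log(1/\delta))$ is accurate on a ball whose radius does not depend on $\delta$. It thus suffices to place $\Gamma_0$ within a fixed distance of a global minimizer. We do this with a Poisson version of Maurey's sampling argument (Pisier, 1981) and a change of measure.

Set $\eta=\delta^2/16$, $h=s/2$, $D=\lceil\log_2(1/\eta)\rceil$ and $J=\lceil\log_2(R_0/h)\rceil$. Let $\bar m$ be the constant mass bound of Appendix A.1, and let $\gamma=\frac18e^{-8\bar m/\varepsilon}$.

> **Algorithm 2 (global solver).** Run $\lceil\gamma^{-J}\log(1/q)\rceil$ independent trials and return the plan with the lowest objective. Each trial starts from $\Gamma=0$.
>
> 1. For $\sigma=R_0,R_0/2,\dots,2^{1-J}R_0$: set $t\leftarrow8\bar m/\sigma^2$ and $\widehat\pi\leftarrow\mathsf{Inner}(\Gamma,\gamma/(1+t))$. Draw independent $n_{ij}\sim\mathrm{Poisson}(t\widehat\pi_{ij})$, and replace $\Gamma$ by the projection of $t^{-1}\sum n_{ij}b_{ij}$ onto the ball of radius $R_0$.
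> 2. Set $(V,P)\leftarrow\mathsf{Model}(\Gamma,D,h)$, and find an $\eta$-minimizer $\widehat v$ of $P$ on $\{\|v\|\le h\}$.
> 3. Output the plan returned by $\mathsf{Lift}(\widehat v,\eta)$.

**Theorem 3 (Convergence of Algorithm 2).** *Let $0<\delta\le\frac14$ and $0<q\le\frac12$. With probability at least $1-q$, Algorithm 2 returns a plan satisfying*
$$\mathcal E_{\mathcal R}(\widehat\pi)\le\mathcal R\mathrm{QM}+\delta^2/4,$$
*which is in particular $\delta$-critical. It uses at most $\mathcal N=(\chi\log(1/\delta))^{O(1/\varepsilon)}\log(1/q)$ $\mathcal R$OT solves and $O(NMd\,\mathcal N)$ other operations.*

**Necessity of the exponent.** One might hope for a fixed power of $\log(1/\delta)$, at the cost of a larger prefactor in $\varepsilon$. The next result excludes this. It is stated for bit complexity and for general QM kernels.

**Theorem 4.** *Fix $\rho_1=\infty$ and $\rho_2\in[0,\infty]$, and assume the Exponential Time Hypothesis (ETH). For no computable $f$ can an algorithm approximate $\mathcal R\mathrm{QM}$ within $\delta$, on rational instances of bit length $\mathcal L$, in time $f(\varepsilon)\,(\mathcal L\log(1/\delta))^{o(1/\varepsilon)}$. The same holds for randomized algorithms under randomized ETH.*

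## 5 Conclusion

The rate $\delta^{-2}$ is not intrinsic to entropic matching. The entropy limits the number of non-convex directions and makes the dual analytic. Together, these facts bring the exponent of $1/\delta$ arbitrarily close to one, and down to zero if an exponential dependence on $1/\varepsilon$ is accepted. Our results are theoretical, and we have not optimized the powers of $1/\varepsilon$. They do not cover non-analytic penalties such as total variation. We also leave open whether Theorem 2 holds with a polynomial prefactor when both marginals are hard.

## A Proofs of Section 2

### A.1 Notation and setting

**Entropic growth.** Let $F$ be $Q_\Gamma$ or $\langle c,\cdot\rangle+\mathcal R$. It is coercive and is the sum of $\varepsilon\mathrm{KL}(\cdot\Vert\alpha\otimes\beta)$ and a convex function. Its unique minimizer $\pi_F$ is positive, since otherwise the derivative towards $\alpha\otimes\beta$ would be $-\infty$. First-order optimality gives
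$$F(\pi)-F(\pi_F)\ge\varepsilon\,\mathrm{KL}(\pi\Vert\pi_F).\tag{8}$$
From $\mathrm{KL}(\mu\Vert\nu)\ge\|\sqrt\mu-\sqrt\nu\|_2^2$ and Cauchy–Schwarz, we also get
$$\|\mu-\nu\|_1\le2\sqrt{\|\nu\|_1\,\mathrm{KL}(\mu\Vert\nu)}+\mathrm{KL}(\mu\Vert\nu).\tag{9}$$

**Sublevel set.** We have $\Lambda(0)\le Q_0(\alpha\otimes\beta)\le\frac32$. If a marginal is hard, feasible plans have mass one and $\mathcal E_{\mathcal R}\ge-\frac32$. Otherwise $\mathcal R(t\pi)=O(t\log t)$ as $t\to\infty$, so $\mathcal R\mathrm{QM}>-\infty$ forces the quadratic energy to be nonnegative on plans. With $m=\|\pi\|_1$, the log-sum inequality then gives
$$\mathcal E_{\mathcal R}(\pi)\ge(\rho_1+\rho_2)(m\log m-m+1)-m.$$
In both cases a global minimizer $\pi^*$ exists, and $\Lambda(0)-\mathcal R\mathrm{QM}=O(1)$. By (5) at $\pi=\pi_\Gamma$, the set $\{\Lambda\le\Lambda(0)\}$ lies in a ball of constant radius $R_0\ge1$. We write $\mathcal B=\{\|\Gamma\|\le R_0+1\}$.

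**Masses.** Suppose both penalties are finite. As in Houry et al. (2026b, Appendix F), we differentiate $t\mapsto F(t\pi_F)$ at $t=1$ and apply the log-sum inequality. This gives
$$\log\|\pi_\Gamma\|_1\le\frac{\|\Gamma\|+1}{\rho_1+\rho_2},\qquad\log\|\pi(c)\|_1\le\frac{\|c\|_\infty+1}{\rho_1+\rho_2}.$$
In all cases, there is therefore a constant $m_1\ge1$ with $\|\pi_\Gamma\|_1\le m_1$ on $\mathcal B$. Put $C_0=m_1+R_0+1$. There is also a constant $\bar m\ge m_1$ with $\|\pi(c)\|_1\le\bar m$ whenever $\|c\|_\infty\le C_0$. We set
$$L=1+\bar m/\varepsilon,\qquad c_{\Gamma,\Xi}=A^\top\Xi-B^\top\Gamma,\qquad\Xi_\Gamma=A[\pi_\Gamma].$$
For $\Gamma\in\mathcal B$ and $\|\Xi\|\le m_1$, we have $\|c_{\Gamma,\Xi}\|_\infty\le C_0$. By convex optimality, $\pi=\pi_\Gamma$ if and only if $\pi=\pi(c_{\Gamma,A[\pi]})$.

**One outer step.** We recall the argument of Houry et al. (2026b, Appendix E). Let $\widehat\pi$ be an $\eta$-minimizer of $Q_\Gamma$, and let $g=\Gamma-B[\widehat\pi]$. By (5), every $\pi$ satisfies
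$$\mathcal E_{\mathcal R}(\widehat\pi)+\tfrac12\|g\|^2\le\Lambda(\Gamma)+\eta\le\mathcal E_{\mathcal R}(\pi)+\tfrac12\|g-B[\pi-\widehat\pi]\|^2+\eta.$$
Expanding the square shows that $\widehat\pi$ is $\delta$-critical if $\|g\|\le\delta$ and $\eta\le\delta^2/4$. Moreover,
$$\Lambda(B[\widehat\pi])\le\mathcal E_{\mathcal R}(\widehat\pi)\le\Lambda(\Gamma)-\tfrac12\|g\|^2+\eta.\tag{10}$$

**Around a global minimizer.** Let $\Gamma^*=B[\pi^*]$. By (5), $\Gamma^*$ minimizes $\Lambda$ and $\pi^*=\pi_{\Gamma^*}$. Applying (5) to $\pi^*$ and to $\pi_\Gamma$, and using (8), we get
$$\tfrac12\|\nabla\Lambda(\Gamma)\|^2+\varepsilon\,\mathrm{KL}(\pi^*\Vert\pi_\Gamma)\le\tfrac12\|\Gamma-\Gamma^*\|^2.\tag{11}$$
Also $\mathcal R\mathrm{QM}\le\Lambda(\Gamma)\le\mathcal R\mathrm{QM}+\frac12\|\Gamma-\Gamma^*\|^2$, so $|\Lambda|=O(1)$ on $\mathcal B$.

We use the following quantitative form of the implicit function theorem twice.

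**Lemma 1.** *Let $Z,W$ be finite-dimensional complex normed spaces, and let $0<\varrho\le1\le K$. Let $\Phi$ be a $Z$-valued map, holomorphic near $\{\|z\|\le\varrho\}\times\{\|w\|\le\varrho\}$. Suppose that $\mathsf J=\partial_z\Phi(0,0)$ is invertible and that $\|\mathsf J^{-1}\Phi\|\le K$ on this set. Let $0<\sigma\le\varrho^2/(16K)$, and suppose $\|\mathsf J^{-1}\Phi(0,0)\|\le\sigma/4$.*

*Then $\Phi(z(w),w)=0$ has a holomorphic solution on $\{\|w\|<\sigma\varrho/(8K)\}$, with $\|z(w)\|\le\sigma$. If $\Phi$ preserves real vectors, so does $z(\cdot)$.*

*Proof.* Let $\Psi=\mathsf J^{-1}\Phi$, and use the maximum norm on $Z\times W$. On the ball of radius $\varrho/2$, Cauchy's estimate gives $\|D\Psi\|\le2K/\varrho$. The Schwarz lemma then gives $\|D\Psi(x)-D\Psi(0)\|\le8K\|x\|/\varrho^2$. Hence $z\mapsto z-\Psi(z,w)$ is a $\frac12$-contraction on $\{\|z\|\le\sigma\}$. It preserves this ball, because $\|\Psi(0,w)\|\le\sigma/4+2K\|w\|/\varrho\le\sigma/2$. Its iterates from $0$ are holomorphic in $w$, preserve real vectors if $\Phi$ does, and converge uniformly. ∎

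### A.2 Analyticity: proof of Proposition 1

The plan $\pi=\pi(c)$ is characterized by the optimality system
$$\pi_{ij}=\alpha_i\beta_je^{(f_i+g_j-c_{ij}-c^0_{ij})/\varepsilon},\qquad\pi_1=\alpha e^{-f/\rho_1},\qquad\pi_2=\beta e^{-g/\rho_2}.$$
When a penalty is zero, its equation is replaced by the vanishing of the corresponding potential. Define the stochastic matrices $\mathsf P_{ij}=\pi_{ij}/(\pi_1)_i$ and $\mathsf P'_{ji}=\pi_{ij}/(\pi_2)_j$. Let $\theta_l=\rho_l/(\rho_l+\varepsilon)$, with $\theta_l=1$ if $\rho_l=\infty$.

Put $\omega=z/\varepsilon$ and $\pi'_{ij}=\pi_{ij}e^{u_i+v_j-\omega_{ij}}$, where
$$u_i=-\theta_1\log\sum_j\mathsf P_{ij}e^{v_j-\omega_{ij}},\qquad S(v,\omega)_j=-\theta_2\log\sum_i\mathsf P'_{ji}e^{u_i-\omega_{ij}}.$$
For real $v$ and $z$, the equation $v=S(v,\omega)$ implies that $\pi'$ solves the optimality system at the cost $c+z$.

For complex $v,\omega$ of sup norm at most $\varrho=1/50$, the principal logarithms are holomorphic, with $\|u\|_\infty\le0.05$ and $\|S\|_\infty\le0.08$. In particular, $|\pi'_{ij}|\le2\pi_{ij}$. We also have $S(0,0)=0$ and $\partial_vS(0,0)=\theta_1\theta_2\mathsf P'\mathsf P$.

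*At least one finite penalty.* Take $\Phi=v-S$ on $Z=\mathbb C^M$ with the sup norm. Then $\|\mathsf J^{-1}\|\le(1-\theta_1\theta_2)^{-1}=O(1/\varepsilon)$.

*Two hard marginals.* Take $Z=\{v:\langle\beta,v\rangle=0\}$ and $\Phi=(I-\mathbf 1\beta^\top)(v-S)$. The second marginal equation gives $|g_j-g_l|\le2(C_0+1)$. Hence $\mathsf P_{ij}\ge\tau\beta_j$ with $\tau=e^{-4(C_0+1)/\varepsilon}$, and $\|\mathsf Pv\|_\infty\le(1-\tau)\|v\|_\infty$ on $Z$. Since $\beta^\top\mathsf P'\mathsf P=\beta^\top$, we get $\mathsf J=I-\mathsf P'\mathsf P$ on $Z$ and $\|\mathsf J^{-1}\|\le1/\tau$.

At a real zero of this $\Phi$, the vector $v-S$ is constant. The marginals of $\pi'$ are $\alpha$ and $\beta e^{v-S}$. They have equal mass, so $v=S$.

In both cases Lemma 1 applies with $K=\chi^{O(1)}$. This gives the extension and its radius.

*The derivative.* The plan $\pi(c)$ is the gradient of the concave optimal value, so $H$ is symmetric and positive semidefinite. Add (8) at the costs $c$ and $c+tz$, each evaluated at the minimizer of the other, and let $t\to0$. This gives
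$$\langle z,Hz\rangle\ge\varepsilon\sum_{ij}(Hz)_{ij}^2/\pi_{ij}.$$
By Cauchy–Schwarz, $\langle z,Hz\rangle^2\le\big(\sum\pi_{ij}z_{ij}^2\big)\langle z,Hz\rangle/\varepsilon$, which is the stated bound. ∎

### A.3 The reduced dual: proof of Theorem 1

*Derivatives of $\Lambda$.* For the costs under consideration, Proposition 1 shows that $AHA^\top$, $AHB^\top$ and $BHB^\top$ have norm at most $\bar m/\varepsilon$. Implicit differentiation of $\Xi_\Gamma=A[\pi(c_{\Gamma,\Xi_\Gamma})]$ on $\mathcal B$ gives
$$D_\Gamma\Xi_\Gamma=(I+AHA^\top)^{-1}AHB^\top.$$
Thus $\Gamma\mapsto c_{\Gamma,\Xi_\Gamma}$ is $L$-Lipschitz into the sup norm, and
$$I-BHB^\top\preceq I-BHB^\top+BHA^\top(I+AHA^\top)^{-1}AHB^\top=\nabla^2\Lambda\preceq I.\tag{12}$$
The last inequality holds because $\Lambda-\frac12\|\cdot\|^2$ is concave. In particular, $\nabla\Lambda$ is $L$-Lipschitz on $\mathcal B$.

*The subspace.* Let $k=\lceil16(\bar m+1)/\varepsilon\rceil$. The matrix $\sum(\pi_{\Gamma_0})_{ij}b_{ij}b_{ij}^\top$ has trace at most $\bar m$. The span of its eigenvectors with eigenvalue above $\varepsilon/4$ therefore has dimension at most $k$ and satisfies (6).

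*Convexity along $V^\perp$.* We will choose $s_1\le r/(4L)$. If $\|\Gamma-\Gamma_0\|\le2s_1$, the corresponding costs differ by less than $r$. Proposition 1 then gives $\pi_\Gamma\le2\pi_{\Gamma_0}$ entrywise. By (6) and (12),
$$\tfrac12\|w\|^2\le\langle w,\nabla^2\Lambda(\Gamma)w\rangle\le\|w\|^2\qquad(w\in V^\perp,\ \|\Gamma-\Gamma_0\|\le2s_1).\tag{13}$$

*Holomorphic elimination.* Let $\Pi_\perp$ be the projection onto $V^\perp$, and let $B_\perp=\Pi_\perp B$. For complex $\xi,w,v$ in the complexifications of $\mathcal H_A,V^\perp,V$, put
$$\Gamma=\Gamma_0+v+w,\qquad\Xi=\Xi_{\Gamma_0}+\xi,\qquad\Phi(\xi,w;v)=\Big(\Xi-A[\pi(c_{\Gamma,\Xi})],\ \Pi_\perp\big(\Gamma-B[\pi(c_{\Gamma,\Xi})]\big)\Big).$$
If $\|(\xi,w)\|\le\varrho:=r/3$ and $\|v\|\le\varrho$, the cost moves by at most $(\sqrt2+1)\varrho<r$. So $\Phi$ is holomorphic there and bounded by a constant. Its Jacobian in $(\xi,w)$ at the origin is
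$$\mathsf J=\begin{pmatrix}I+AHA^\top&-AHB_\perp^\top\\ B_\perp HA^\top&I-B_\perp HB_\perp^\top\end{pmatrix}.$$
The off-diagonal blocks cancel in the quadratic form. By (6), $\langle z,\mathsf Jz\rangle\ge\frac34\|z\|^2$ for real $z$, so $\|\mathsf J^{-1}\|\le\frac43$. We may thus use Lemma 1 with a constant $K$ and
$$\sigma=s_1:=\min\Big\{\frac r{4L},\frac{\varrho^2}{16K}\Big\},\qquad s_2:=\frac{s_1\varrho}{8K}.$$
Its remaining hypothesis holds because $\Phi(0;0)=(0,\Pi_\perp\nabla\Lambda(\Gamma_0))$ and $\frac43s_2\le s_1/4$. We obtain a holomorphic solution $(\xi(v),w(v))$ of norm at most $s_1$ on $\{\|v\|<s_2\}$.

For real $v$, the first equation gives $\pi(c_{\Gamma,\Xi})=\pi_\Gamma$, and the second gives $\Pi_\perp\nabla\Lambda(\Gamma)=0$. By (13), $w(v)$ is the unique minimizer in (7). The chain rule yields $\nabla G(v)=\nabla\Lambda(\Gamma(v))$.

Finally, the map $g(v)=\Gamma(v)-B[\pi(c_{\Gamma(v),\Xi(v)})]$ is holomorphic, bounded by a constant, and equal to $\nabla G$ at real points. Hence $G(0)+\int_0^1\langle g(tv),v\rangle\,\mathrm dt$ is the required extension. ∎

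### A.4 The three routines: proof of Proposition 2

**Inner.** Starting from $\Xi=0$, repeat the following step. Compute a $\zeta$-accurate plan $\widehat\pi$ at the cost $c_{\Gamma,\Xi}$, and project $\Xi+(A[\widehat\pi]-\Xi)/L$ onto the ball of radius $m_1$.

On this ball, $\Xi\mapsto A[\pi(c_{\Gamma,\Xi})]-\Xi$ vanishes at $\Xi_\Gamma$ and has a symmetric Jacobian with spectrum in $[-L,-1]$. The exact step is therefore a $(1-1/L)$-contraction. By (8) and (9), for $\zeta\le\varepsilon$, each computed plan has $\ell^1$ error at most $e_1=\Theta(\sqrt{\zeta/\varepsilon})$. After $n$ steps,
$$\|\Xi-\Xi_\Gamma\|\le(1-1/L)^nm_1+e_1.$$
After $O(L\log(1/e_1))$ steps, this is at most $2e_1$, and the next plan satisfies $\|A[\widehat\pi]-\Xi\|\le3Le_1$.

We conclude with the certificate of Houry et al. (2026b). The accuracy of $\widehat\pi$ and the inequality $\frac12\|a\|^2-\frac12\|a'\|^2-\langle\Xi,a-a'\rangle\le\frac12\|a-\Xi\|^2$ give
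$$Q_\Gamma(\widehat\pi)-\min Q_\Gamma\le\tfrac12\|A[\widehat\pi]-\Xi\|^2+\zeta=O(\zeta/\varepsilon^3).$$
By (8) and (9), both claims hold when $\zeta$ is a small constant times $\varepsilon^4\eta^2$.

**Lift.** Put $\eta'=\eta/(3L)$ and start from $w=0$. At each step, set $\Gamma=\Gamma_0+v+w$ and $\widehat\pi=\mathsf{Inner}(\Gamma,\eta')$. Then project $w-\Pi_\perp(\Gamma-B[\widehat\pi])$ onto the ball of radius $s_1$.

By (13), the exact step is a $\frac12$-contraction with fixed point $w(v)$, and the error per step is at most $\eta'$. After $O(\log(1/\eta'))$ steps, $\|w-w(v)\|\le3\eta'$. We return the corresponding pair $(\Gamma,\widehat\pi)$. Its gradient error is at most $3L\eta'=\eta$, and its value error is at most $\frac12(3\eta')^2+\eta'\le\eta$.

**Model.** Let $\widehat\pi=\mathsf{Inner}(\Gamma_0,\varepsilon/8)$, and let $X$ be the matrix with rows $\sqrt{\widehat\pi_{ij}}\,b_{ij}$. In $O(NMdk)$ operations, the deterministic sketch of Liberty (2013) produces a matrix $Y$ with $k$ rows such that
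$$0\preceq X^\top X-Y^\top Y\preceq(2\|X\|_F^2/k)I.$$
Since $\|X\|_F^2\le\bar m+1$, the right side is at most $(\varepsilon/8)I$. Together with $\|\widehat\pi-\pi_{\Gamma_0}\|_1\le\varepsilon/8$, this shows that the row space $V$ of $Y$ satisfies (6). If $\dim\mathcal H_B\le k$, we simply take $V=\mathcal H_B$. We use orthonormal coordinates on $V$ and write the estimates for $\dim V=k$, which is the worst case.

Let $e_0=2C_1(h/s_2)^{D+1}$. By Cauchy's estimates, the degree-$D$ Taylor polynomial $T$ of $G$ satisfies $|G-T|\le e_0$ on the complex ball of radius $h$. Use $\mathsf{Lift}$ to compute values $\widetilde G_\nu$ within $e_0$ of $G(h\nu/D)$, for all $\nu\in\mathbb N^k$ with $|\nu|\le D$. Define the Newton interpolant
$$P(v)=\sum_{|\nu|\le D}(\Delta^\nu\widetilde G)_0\prod_{l=1}^k\binom{y_l}{\nu_l},\qquad y=Dv/h,\tag{14}$$
where $\Delta^\nu$ is the forward difference. This formula reproduces polynomials of degree at most $D$. Thus $P-T$ interpolates data bounded by $2e_0$, whose differences are at most $2^{D+1}e_0$.

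The number $|\binom{y_l}{j}|$ is at most the coefficient of $t^j$ in $(1-t)^{-|y_l|}$. For complex $v$ with $\|v\|\le h$, we have $\|y\|_1\le D\sqrt k$, and so
$$\sum_{|\nu|\le D}\prod_l\Big|\binom{y_l}{\nu_l}\Big|\le\binom{\|y\|_1+D}{D}\le(2e\sqrt k)^D.$$
It follows that $|G-P|\le3e_0(11\sqrt k)^D\le(h/s)^{D+1}$. ∎

## B Convergence of the Reduced Dual Algorithms

### B.1 Critical plans: proof of Theorem 2

Since $\eta\le\delta^2/4$, any returned plan is $\delta$-critical by Appendix A.1. We show that every update, except possibly the last, decreases $\Lambda$. By induction, all iterates before the last one then have norm at most $R_0$, and the last one lies in $\mathcal B$. This justifies each call to the routines.

*Large gradients.* By (10), step 2 decreases $\Lambda$ by at least $s^2/8-\eta\ge s^2/16$.

*Accuracy of the model.* At step 3, $\|\nabla\Lambda(\Gamma)\|\le s/2+\eta\le s_2$, so Theorem 1 applies. The model error is at most $e_2=(h/s)^{p+1}=\delta h/512$. On the real ball of radius $h/2$, Cauchy's estimates give
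$$\|\nabla P-\nabla G\|\le\delta/256,\qquad\|\nabla^3P\|\le(6/s_2)^3C_1+(6/h)^3e_2=:M_3.$$
Because $p\ge2$, we have $h^2\ge\delta s^3/512$. Hence $M_3\le\chi^{O(1)}$ and $1/\ell\le\chi^{O(1)}\delta^{-1/2}$. Since $\ell\le h/8$, step 4 never leaves this ball.

*One trust-region step.* The minimizer $u$ has a multiplier $\lambda\ge0$ such that
$$(\nabla^2P(v)+\lambda I)u=-\nabla P(v),\qquad\nabla^2P(v)+\lambda I\succeq0,\qquad\lambda(\ell-\|u\|)=0.$$
Taylor's formula then gives
$$\|\nabla P(v+u)\|\le\lambda\ell+\tfrac12M_3\ell^2,\qquad P(v)-P(v+u)\ge\tfrac12\lambda\ell^2-\tfrac16M_3\ell^3.$$
Recall that $M_3\ell^2\le\delta/8$. If $\|\nabla P(v+u)\|>\delta/4$, then $\lambda\ell\ge3\delta/16$, and $P$ decreases by at least $\delta\ell/16$. As $|P|\le C_1+1$, step 4 ends after $O(1/(\delta\ell))$ repetitions.

*The two exits.* Suppose step 4 ends with $\|\nabla P(v)\|\le\delta/4$. At the next test, $\|g\|\le\delta/4+\delta/256+2\eta\le\delta$, so the algorithm stops.

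Otherwise it ends after $n\ge h/(4\ell)$ repetitions, each of which decreases $P$. Let $\Gamma^+$ be the next iterate. Since $G(0)\le\Lambda(\Gamma)$,
$$\Lambda(\Gamma)-\Lambda(\Gamma^+)\ge\frac{n\delta\ell}{16}-2e_2-\eta\ge\frac{n\delta\ell}{16}-\frac{3\delta h}{512}\ge\frac{n\delta\ell}{32}\ge\frac{\delta h}{128}.$$

*Counting.* The total decrease of $\Lambda$ is $O(1)$. There are therefore $O(s^{-2}+1/(\delta h))\le\chi^{O(1)}\delta^{-1-1/p}$ outer iterations, and $O(1/(\delta\ell))\le\chi^{O(1)}\delta^{-3/2}$ trust-region steps in total.

Each model has at most $(k+1)^p=\varepsilon^{-O(p)}$ nodes. Every tolerance has logarithm of size $O(p\log\chi+\log(1/\delta))$. Proposition 2 now gives the number of solves. Forming $P$, or making one trust-region step, costs $\varepsilon^{-O(p)}$ operations. The remaining work is $NMd\,k^{O(1)}$ per solve, and the factor $k^{O(1)}$ is absorbed in $\mathcal N$. ∎

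### B.2 Global minimizers: proof of Theorem 3

*One sampling round.* Suppose $\|\Gamma-\Gamma^*\|\le\sigma$. Let $\mathbb P^*$ and $\mathbb P$ be the laws of independent Poisson variables with means $t\pi^*$ and $t\pi_\Gamma$. By (11),
$$\mathrm{KL}(\mathbb P^*\Vert\mathbb P)=t\,\mathrm{KL}(\pi^*\Vert\pi_\Gamma)\le t\sigma^2/(2\varepsilon)=4\bar m/\varepsilon.$$
Under $\mathbb P^*$, the vector $\Gamma'=t^{-1}\sum n_{ij}b_{ij}$ has mean $\Gamma^*$ and total variance at most $\bar m/t=\sigma^2/8$. So the event $E=\{\|\Gamma'-\Gamma^*\|\le\sigma/2\}$ has $\mathbb P^*(E)\ge\frac12$. By data processing,
$$\mathrm{KL}(\mathbb P^*\Vert\mathbb P)\ge\mathbb P^*(E)\log\frac1{\mathbb P(E)}-\log2,$$
and therefore $\mathbb P(E)\ge2\gamma$.

Replacing $\pi_\Gamma$ by $\widehat\pi$ changes this probability by at most $t\|\widehat\pi-\pi_\Gamma\|_1\le\gamma$. The projection does not increase the distance to $\Gamma^*$. Step 1 thus ends at a point $\Gamma_0$ with $\|\Gamma_0-\Gamma^*\|\le h$ with probability at least $\gamma^J=\chi^{-O(1/\varepsilon)}$. With probability at least $1-q$, this happens in some trial.

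*A successful trial.* By (11), $\|\nabla\Lambda(\Gamma_0)\|\le h\le s_2$, so Theorem 1 applies and $|G-P|\le2^{-D-1}\le\eta$. Write $\Gamma^*=\Gamma_0+v^*+w^*$ with $v^*\in V$ and $w^*\in V^\perp$. Both components have norm at most $h$, so $G(v^*)=\mathcal R\mathrm{QM}$. By (5) and Proposition 2,
$$\mathcal E_{\mathcal R}(\widehat\pi)\le G(\widehat v)+\eta\le P(\widehat v)+2\eta\le P(v^*)+3\eta\le\mathcal R\mathrm{QM}+4\eta.$$
In an unsuccessful trial, the routines still run their prescribed numbers of steps. The projections keep all queries in $\mathcal B$, so the cost bounds and the feasibility of the output are unaffected.

*Counting.* A model has at most $(D+1)^k$ nodes. Each call to $\mathsf{Inner}$ or $\mathsf{Lift}$ uses a number of solves polynomial in $1/\varepsilon$ and $D$. This gives the bound on $\mathcal N$.

It remains to minimize $P$. The data in (14) are bounded by a constant. The majorant used in Appendix A.4, with every $|y_l|$ replaced by $D$, shows that the coefficients of $x\mapsto P(hx)$ have absolute sum at most $(Ck)^D$. Hence $\mathrm{poly}(k,D)$ bits suffice for both the coefficients and the minimizer.

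By Renegar (1992, Theorem 1.1), feasibility of $m$ polynomial inequalities of degree at most $D$ in $k$ variables, with $\tau$-bit integer coefficients, is decidable in time $(mD)^{O(k)}\tau^{O(1)}$. We bisect first on the value and then on each coordinate, and project the center of the final box onto the ball. This finds $\widehat v$ in $(kD)^{O(k)}$ operations, which is within the stated bound. ∎

## C Necessity of the Exponent: Proof of Theorem 4

Notation in this appendix is local. Under ETH, $k$-Clique on $n$ vertices cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ (Chen et al., 2006). It therefore suffices to reduce it, in time $\mathrm{poly}(n)$, to an instance with $\varepsilon=1/(8k)$ and $\log(1/\delta)=\mathrm{poly}(n)$.

We assume that $2\le k\le n$ and that $n$ is large. We identify the vertices with the $n$ equally spaced angles, and let $E$ be the set of ordered pairs of adjacent vertices. Put
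$$D=n^3,\qquad M=n^6,\qquad\eta=2^{-n^5}.$$

**A circle of near-minimizers.** Let $\beta$ be uniform on the group $\mathcal Y$ of $M$ equally spaced angles, and let $e(\varphi)=(\cos\varphi,\sin\varphi)$. For a probability vector $p$ on $\mathcal Y$, set
$$m(p)=\sum_\varphi p(\varphi)e(\varphi),\qquad J_0(p)=\mathrm{KL}(p\Vert\beta)-2\|m(p)\|^2.$$
For $z\in\mathbb R^2$, let $p_z=\beta\,e^{\langle z,e(\cdot)\rangle}/Z(z)$, where $Z(z)$ is the normalizing constant. Direct expansion gives
$$J_0(p)+\tfrac18\|z-4m(p)\|^2=\mathrm{KL}(p\Vert p_z)+\tfrac18\|z\|^2-\log Z(z).\tag{15}$$

The modified Bessel functions satisfy $(r/2)^l/l!\le I_l(r)\le e^42^l/l!$ for $0\le r\le4$ and $l\ge0$. Expanding in Fourier series, we get for such $r$ and for $|l|\le D$,
$$\frac1M\sum_\varphi e^{\mathrm il\varphi+r\cos(\varphi-\theta)}=\sum_{l'\equiv l\ (\mathrm{mod}\ M)}I_{|l'|}(r)e^{\mathrm il'\theta}=I_{|l|}(r)e^{\mathrm il\theta}+O(2^{-M}).\tag{16}$$
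For $\|z\|\le4$, the last two terms of (15) thus equal $U(\|z\|)+O(2^{-M})$, where $U(r)=r^2/8-\log I_0(r)$.

We have $U'(r)=r(\frac14-\psi(r))$ with $\psi(r)=I_1(r)/(rI_0(r))$. As series in $r^2$, the functions $I_1(r)/r$ and $I_0(r)$ have positive coefficients with strictly decreasing ratios $1/(2j+2)$. So $\psi'<0$ on $(0,\infty)$. Since $\psi(0)=\frac12$ and $\psi(4)<\frac14$, the function $U$ has a unique minimizer $r_0\in(0,4)$, which is nondegenerate. Hence, for an absolute constant $c>0$,
$$U(r)\ge U(r_0)+c(r-r_0)^2\qquad(0\le r\le4).\tag{17}$$

**Encoding the graph.** The function $F(\theta)=\cos^{2D}(\theta/2)$ is a trigonometric polynomial of degree $D$, with nonnegative coefficients $\widehat F_l$ summing to one. For each vertex $u$, define
$$\kappa_u(p)=\sum_\varphi p(\varphi)\,w(\varphi-u),\qquad w(\varphi)=\sum_{|l|\le D}\widehat F_l\,\frac{I_0(r_0)}{I_{|l|}(r_0)}\,e^{\mathrm il\varphi}.$$
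The function $w$ is real, and $\|w\|_\infty\le C^DD!\le2^{n^4}$. By (16),
$$\kappa_u(p_{r_0e(\theta)})=F(\theta-u)+O(2^{n^4-M}).\tag{18}$$
For $\mathbf p=(p_1,\dots,p_k)$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$, put
$$S(\mathbf p)=\sum_{i<j}\sum_{(u,u')\in E}\kappa_u(p_i)\kappa_{u'}(p_j),\qquad T(\boldsymbol\theta)=\sum_{i<j}\sum_{(u,u')\in E}F(\theta_i-u)F(\theta_j-u'),$$
and $J(\mathbf p)=\sum_iJ_0(p_i)-\eta S(\mathbf p)$. We claim that
$$\min J=kU(r_0)-\eta\max T+o(\eta).\tag{19}$$

For the upper bound, take $p_i=p_{r_0e(\theta_i)}$ and use (15) and (18).

For the lower bound, fix $\mathbf p$ and write $z_i=4m(p_i)=r_ie(\theta_i)$. Set
$$\sigma=\sum_i\big[\mathrm{KL}(p_i\Vert p_{z_i})+c(r_i-r_0)^2\big].$$
By (15) and (17), $\sum_iJ_0(p_i)\ge kU(r_0)+\sigma-o(\eta)$. Pinsker's inequality and the Lipschitz continuity of $z\mapsto p_z$ give $\|p_i-p_{r_0e(\theta_i)}\|_1\le C\sqrt\sigma$. The map $S$ is $W$-Lipschitz for the largest of these $\ell^1$ distances, with $W=8^{n^4}$. Using (18),
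$$J(\mathbf p)\ge kU(r_0)-\eta T(\boldsymbol\theta)+\sigma-C\eta W\sqrt\sigma-o(\eta).$$
We have $\sigma-C\eta W\sqrt\sigma\ge-C^2\eta^2W^2/4$, and $\eta W^2\to0$. This proves (19).

If the graph has a $k$-clique, then $\max T\ge\binom k2$. Otherwise, round each $\theta_i$ to a nearest vertex. At least one pair of the rounded vertices is not adjacent. Since $F\le e^{-2n}$ at circular distance at least $\pi/n$ from zero, we get $\max T\le\binom k2-1+n^4e^{-2n}$. Knowing $\min J$ within $\eta/10$ therefore decides the instance.

**Realizing $J$ as a matching problem.** Take $\mathcal X=\{1,\dots,k\}\times\mathcal Y$ with $\alpha$ uniform, and $c^0=0$. To a plan with $\pi_1=\alpha$, associate the probability vectors
$$p_i(\varphi)=k\sum_{x\in\mathcal Y}\pi_{(i,x),\,x+\varphi}.$$
By data processing, $\mathrm{KL}(\pi\Vert\alpha\otimes\beta)\ge\frac1k\sum_i\mathrm{KL}(p_i\Vert\beta)$. Equality holds for the plan $\pi_{(i,x),y}=p_i(y-x)/(kM)$, whose marginals are $\alpha$ and $\beta$.

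Give $B[\pi]$ the $2k$ coordinates $m(p_i)/(\sqrt2k)$. For each term of $S$, add the coordinates
$$\frac{\sqrt\eta}{4k}\big(\kappa_u(p_i)-\kappa_{u'}(p_j)\big)\ \text{ to }A[\pi],\qquad\frac{\sqrt\eta}{4k}\big(\kappa_u(p_i)+\kappa_{u'}(p_j)\big)\ \text{ to }B[\pi].$$
All of these are linear in $\pi$. The resulting features have squared norm at most $\frac12+n^4\eta\,4^{n^4}<1$. With $\varepsilon=1/(8k)$, we obtain $\mathcal R\mathrm{QM}=\min J/(8k^2)$ for every value of $\rho_2$.

The numbers $r_0$ and $U(r_0)$, and all the features, can be computed to $n^6$ bits in polynomial time by power series and bisection. This rounding changes $8k^2\,\mathcal R\mathrm{QM}$ by $o(\eta)$. Taking $\delta=\eta/(100k^2)$ completes the reduction. It is deterministic, so it also gives the randomized statement. ∎
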